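# When Do Warm-Started Iterative Gaussian Processes Learn the Length Scale?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Gaussian process regression (Rasmussen and Williams, 2006) depends on a signal scale, a length scale and a noise level, which are usually fitted by maximising the marginal likelihood. On large datasets, iterative methods (Gardner et al., 2018) replace the trace in its gradient by an average over $s$ random probe vectors (Hutchinson, 1990), at the cost of one linear solve each. Lin et al. (2024a) draw these vectors only once, so that every solve can be warm started from the previous one, and obtain large speed-ups with $s=16$. However, the error of fixed probe vectors does not average out over the steps. Gradient ascent follows a single random vector field, and can only come to rest where that field vanishes.

Several guarantees are available for this field. Lin et al. (2024a) assume that it is conservative, and show that its optimum is nearly optimal once $s$ is exponentially large in the number $n$ of observations. Lin et al. (2024b) prove convergence as $s\to\infty$ on a given dataset. In statistics, the same estimating equations go back to Anitescu et al. (2012), and the closest result to ours is due to Stein et al. (2013). For Rademacher probes, they bound the covariance of the approximate gradient by $1+(\kappa+1)^2/(4s\kappa)$ times the Fisher information, where $\kappa$ is the condition number of the covariance matrix. When noisy observations fill a bounded region, $\kappa$ is of order $n$, and the bound does not decide whether a fixed $s$ is enough. Other work lowers the variance by changing the estimator (Wenger et al., 2022; Lin, 2025; Cortinovis and Toni, 2026).

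In this work, we ask whether more data helps. *If $s$ stays fixed as $n$ grows, does the warm-started gradient have a zero which approaches the true hyperparameters?* We answer this for Matérn kernels of every smoothness $\nu$ on convex domains of every dimension $d$. We first show that the probe variance has the order of the number of inputs in a thin layer along the boundary, and that the field is almost surely not conservative (Theorem 1). We then find the order of the distance to the nearest zero for every $s$ (Theorem 2). When all three hyperparameters are learned, the exact gradient has a consistent zero if and only if $d\ge4$, whereas **the warm-started gradient has one if and only if $d>2\nu+7$**. When only the length scale is learned, the exact gradient always has one, and the condition for warm starts is $d>2\nu-1$.

## 2 Matérn Gaussian Process Regression and Fixed Probe Vectors

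Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, let $\nu>0$, and put $m=\nu+d/2$. The Matérn kernel $k$ has Fourier transform

$$\hat k(\omega)=a\,(b+|\omega|^2)^{-m}.$$

Its length scale is $\sqrt{2\nu/b}$, and its signal variance is proportional to $ab^{-\nu}$. Given inputs $x_1,\dots,x_n\in\bar\Omega$ and a noise variance $\tau$, we write $\theta=(a,b,\tau)$ and $H=H_\theta=[k(x_i-x_j)]_{ij}+\tau I$. The targets follow the model, $y\sim\mathcal N(0,H_{\theta_\star})$, and $\Theta\subset(0,\infty)^3$ is a closed ball centred at $\theta_\star$.

Up to a constant, the log marginal likelihood is $\mathcal L=-\frac12y^{\mathsf T}H^{-1}y-\frac12\log\det H$. With independent probe vectors $z_j\sim\mathcal N(0,I)$ and exact linear solves, the warm-started gradient is

$$\tilde g_i(\theta)=\frac12\,y^{\mathsf T}H^{-1}(\partial_iH)H^{-1}y-\frac1{2s}\sum_{j=1}^sz_j^{\mathsf T}H^{-1}(\partial_iH)z_j,\qquad i\in\{a,b,\tau\}.\tag{1}$$

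We let $s=\infty$ denote the exact gradient. Since (1) obeys the chain rule, its zeros and its conservativity do not depend on the parametrisation.

### 2.1 Marginal Likelihood Optimisation with Dense Inputs

The relevant spatial scale is the smoothing bandwidth of the posterior mean,

$$h=n^{-1/(2\nu+d)}.$$

Throughout, $n$ is sufficiently large. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants which do not depend on $n$ or $s$.

**Inputs.** We assume that, for some $r=r_n$ with $r/h\to0$, every ball of radius $r$ centred in $\bar\Omega$ contains $\asymp nr^d$ inputs. Grids and quasi-uniform designs satisfy this with $r=n^{-1/(d+\nu)}$. So do independent inputs with a density bounded above and below, almost surely, by a Chernoff bound and a union bound over a net.

**Learning all hyperparameters (setting A).** Here $\theta$ ranges over $\Theta$. The Fisher information for $b$, after accounting for $a$ and $\tau$, has order $\mathcal I_n=F_n$ (Lemma 6), where

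$$F_n=\sum_{1\le j\le h^{-d}}j^{-4/d}\asymp\begin{cases}1,&d\le3,\\ \log n,&d=4,\\ h^{4-d},&d\ge5.\end{cases}$$

**Learning only the length scale (setting L).** Here the signal and noise variances are known, so $\theta$ moves along the curve $b\mapsto(a_\star(b/b_\star)^\nu,b,\tau_\star)$ in $\Theta$. The gradient is the scalar $\tilde g=(\nu a/b)\tilde g_a+\tilde g_b$, and the Fisher information has order $\mathcal I_n=h^{-d}$.

These orders reflect known facts about the exact model. The transition at $d=4$ is due to Zhang (2004), Anderes (2010), Bolin and Kirchner (2023) and Pillai (2026), and the rate $h^{d/2}$ for $a$ appears in Tang et al. (2021). Our contribution concerns the effect of the probe vectors.

## 3 Consistency of Warm Start Marginal Likelihood Optimisation

On a regular grid of a torus, $H$ commutes with its derivatives, and the variance caused by the probes is exactly $1/s$ times the Fisher information. A boundary changes this. Each column of $\tau H^{-1}\partial_bH$ is the vector of residuals of the posterior mean when it is fitted to a smooth, noise-free function. Spline methods are known to fit such functions less accurately near a boundary (Rice and Rosenblatt, 1983; Johnson, 2001). This suggests that the variance is governed by the roughly $nh$ inputs within distance $h$ of $\partial\Omega$, and our first result confirms that order.

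**Theorem 1.** *Fix $\theta\in\Theta$ and $y$. Then*

$$\operatorname{Var}\tilde g_b(\theta)\asymp\frac{nh}s\qquad\text{and}\qquad\operatorname{Var}\big(\partial_b\tilde g_\tau(\theta)-\partial_\tau\tilde g_b(\theta)\big)\asymp\frac{nh}s .$$

*In particular, $\tilde g$ is almost surely not conservative in setting A. In setting L, $\operatorname{Var}\tilde g\asymp(h^{-d}+nh)/s$.*

The curl is therefore as large as the error in $\tilde g_b$ itself, and in setting A there is no implied objective to maximise. We study zeros instead. Let $D_n$ be the distance from $\theta_\star$ to the nearest zero of $\tilde g$, with $D_n=\infty$ if there is none.

**Theorem 2.** *In either setting, and for $1\le s\le\infty$, let*

$$\rho=\frac1{\sqrt{\mathcal I_n}}+\frac1{\mathcal I_n}\sqrt{\frac{nh}s}.$$

*For every $\delta>0$ there are $c,C,n_0>0$, independent of $s$, such that for $n\ge n_0$,*

$$c\min(1,\rho)\le\min(1,D_n)\le C\min(1,\rho)$$

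*with probability at least $1-\delta$. Hence, for fixed finite $s$, we have $D_n\to0$ in probability if and only if*

$$d>2\nu+7\quad\text{in setting A},\qquad\qquad d>2\nu-1\quad\text{in setting L}.$$

*In setting A, the coordinates $a$ and $\tau$ are consistent in every dimension, uniformly over all zeros in $\Theta$.*

At or below the thresholds, a ball around the truth, with a radius independent of $n$, contains no zero with probability at least $1-\delta$. The failure lies in the length scale, and it cannot be removed by more optimiser steps or more accurate solves. Theorem 2 also holds for Rademacher probes (Appendix B).

In setting L, the field is one-dimensional and hence conservative, so Theorem 1 of Lin et al. (2024a) applies. Its sharp form for this model is as follows.

**Corollary 3.** *In setting L, restrict $b$ to a sufficiently short fixed interval centred at $b_\star$. Let $\hat b$ maximise $\mathcal L$, and let $\tilde b$ maximise an antiderivative of $\tilde g$. With probability at least $1-\delta$, and with constants depending on $\delta$,*

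$$\mathcal L(\hat b)-\mathcal L(\tilde b)\asymp\min\Big\{h^{-d},\ \frac{1+h^{1-2\nu}}s\Big\}.$$

The obstruction can be removed while keeping the right-hand sides fixed. The following device is a variant of the symmetrised equations of Stein et al. (2013) and the pathwise estimator of Lin et al. (2024b). It needs exact prior samples at a single hyperparameter value.

**Proposition 4.** *Fix any $\theta_0\in\Theta$ and draw independent $w_j\sim\mathcal N(0,H_{\theta_0})$ once. Replace the summands in (1) by $(H_\theta^{-1}w_j)^{\mathsf T}(\partial_iH_\theta)(H_{\theta_0}^{-1}w_j)$. The resulting gradient is unbiased, and the two-sided bound of Theorem 2 holds with $\rho=\mathcal I_n^{-1/2}$ for every $s\ge1$.*

See Appendix A for the proofs of the theorems, and Appendix B for the other two statements.

## 4 Examples

Table 1 evaluates Theorem 2 for the Matérn-3/2 kernel. The exact rate is retained precisely when $s\gtrsim nh/\mathcal I_n$. In setting A, this requirement grows as a power of $n$ for every $\nu$ and $d$, so a fixed $s$ slows convergence even above the threshold. The condition number bound of Stein et al. (2013) would ask for $s\gtrsim n$ in every row.

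**Table 1:** Order of the distance to the nearest zero for $\nu=3/2$.

| Setting | $d$ | Exact gradient | Fixed $s$ | Order of $s$ for the exact rate |
|---|---|---|---|---|
| L | 1 | $n^{-1/8}$ | inconsistent | $n^{1/2}$ |
| L | 2 | $n^{-1/5}$ | inconsistent | $n^{2/5}$ |
| L | 3 | $n^{-1/4}$ | $n^{-1/12}$ | $n^{1/3}$ |
| A | 5 | $n^{-1/16}$ | inconsistent | $n^{3/4}$ |
| A | 10 | $n^{-3/13}$ | inconsistent | $n^{6/13}$ |
| A | 11 | $n^{-1/4}$ | $n^{-1/28}$ | $n^{3/7}$ |

These results do not conflict with the experiments of Lin et al. (2024a). Their datasets have $9\le d\le26$ and $h>0.4$, which is far from the dense regime. That regime is reached much sooner by time series and spatial data. Our statements are asymptotic, and we report no numerical experiments.

## 5 Conclusion

We determined when marginal likelihood gradients with fixed probe vectors can recover a Matérn length scale. The probes add a variance of order $nh/s$, which competes with the Fisher information and produces sharp thresholds in the dimension. Drawing the fixed probes from a reference prior restores the exact rate. Our analysis assumes a correctly specified isotropic kernel, and it does not cover separate length scales per dimension or predictive accuracy.

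## Appendix A. Mathematical Derivations

Let $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, and let $W^\sigma$ be the Sobolev space on $\mathbb R^d$ with norm $\|v\|_\sigma^2=(2\pi)^{-d}\int\langle\omega\rangle^{2\sigma}|\hat v|^2$. The Fourier projection onto $|\omega|\le R$ is $P_R$, and $P_R^\perp=1-P_R$. We write $v(X)=(v(x_i))_i$ and $\|v\|_X^2=|v(X)|^2/n$, and we fix $\chi\in C_c^\infty$ equal to one near $\bar\Omega$. Note that $nh^{2m}=1$ and $m>1/2$. Also $h^{-d}=o(n)$, $F_n=o(h^{-d})$ and $F_n=o(nh)$.

For integers $q\ge0$, let $k_q$ have Fourier transform $a(b+|\omega|^2)^{-m-q}$. Let $K_q$ be its kernel matrix, and put $\bar K_q=H^{-1/2}K_qH^{-1/2}$. Then $H=K_0+\tau I$ and $0\preceq\bar K_0\preceq I$. Comparing Fourier transforms gives, for $\theta,\theta'\in\Theta$,

$$\partial_aK_q=K_q/a,\quad\partial_bK_q=-(m+q)K_{q+1},\quad K_{q+1}\preceq K_q/b,\quad K_q(\theta)\preceq CK_q(\theta').\tag{2}$$

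The reproducing kernel Hilbert space of $k_q$ is $W^{m+q}$ with an equivalent norm $\|\cdot\|_{k_q}$. If $S_q$ is the map $v\mapsto v(X)$ on this space, then $K_q=S_qS_q^*$. Constants are uniform over $\Theta$, except in the lower bounds of Lemmas 7 and 8, which are only used at a fixed $\theta$.

We use two published results.

- **Extension** (E. M. Stein, 1970, with interpolation). For $v\in W^m$ there is $Ev\in W^m$ with $Ev=v$ on $\bar\Omega$, $\|Ev\|_0\lesssim\|v\|_{L^2(\Omega)}$ and $\|Ev\|_m\lesssim\|v\|_m$.
- **Anti-concentration** (Carbery and Wright, 2001). A nonzero polynomial $Z$ of degree at most two in independent standard Gaussians satisfies $\mathbb P(|Z|\le\epsilon(\mathbb EZ^2)^{1/2})\le C\sqrt\epsilon$, with $C$ universal.

### A.1 Sampling Inequalities and Fisher Information

**Lemma 5.** *For $v\in W^m$,*

$$\|v\|_X\lesssim\|v\|_0+h^m\|v\|_m,\qquad\|v\|_{L^2(\Omega)}\lesssim\|v\|_X+h^m\|v\|_m .$$

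*Proof.* Put $Mv(x)=\sup_{|x'-x|\le r}|v(x')|$ and $Ov(x)=\sup_{|x'-x|\le r}|v(x')-v(x)|$. We have

$$\|Mv\|_0\lesssim\|v\|_0+r^m\|v\|_m.\tag{3}$$

Indeed, for $r=1$ and a smooth cutoff $\psi$ equal to one on the unit ball, Sobolev embedding and Plancherel's theorem give $\|Mv\|_0^2\lesssim\int\|\psi(\cdot-x)v\|_m^2\,dx\lesssim\|v\|_m^2$. Scaling gives (3).

By convexity, $|\Omega\cap B(x_i,r)|\gtrsim r^d$, so $v(x_i)^2\lesssim r^{-d}\int_{\Omega\cap B(x_i,r)}(Mv)^2$. Each point of $\Omega$ lies in $\lesssim nr^d$ of these balls. Summing over $i$ and using (3) proves the first claim.

For $x\in\Omega$, average the inequality $v(x)^2\le2v(x_i)^2+2Ov(x)^2$ over the inputs in $B(x,r)$. Integrating in $x$ gives $\|v\|_{L^2(\Omega)}\lesssim\|v\|_X+\|Ov\|_0$. Since $Ov\le rM|\nabla P_{1/h}v|+2MP_{1/h}^\perp v$, inequality (3) yields

$$\|v\|_{L^2(\Omega)}\lesssim\|v\|_X+(r/h)\|v\|_0+h^m\|v\|_m .$$

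Apply this to $Ev$ and absorb the middle term, using $r/h\to0$. ∎

**Lemma 6.** *Let $N_a=h^{-d/2}$, $N_b=\sqrt{F_n}$ and $N_\tau=\sqrt n$. In the Frobenius inner product, the Gram matrix of*

$$\bar K_0/N_a,\qquad\bar K_1/N_b,\qquad H^{-1}/N_\tau$$

*has eigenvalues $\asymp1$. The inner products of the third matrix with the first two tend to zero.*

*Proof.* The nonzero eigenvalues $\lambda_j(\bar K_q)$, in decreasing order, are the min-max values of $\mathcal Q(\varphi)/\|\varphi\|_{k_q}^2$, where

$$\mathcal Q(\varphi)=\varphi(X)^*H^{-1}\varphi(X)=\min_{v\in W^m}\big\{\|v\|_k^2+\tau^{-1}n\|\varphi-v\|_X^2\big\}.$$

*Upper bounds.* The choices $v=\chi\varphi$ and $v=0$ give $\mathcal Q(e^{i\omega\cdot x})\lesssim\min(\langle\omega\rangle^{2m},n)$. Integrating against $\hat k_q$ yields

$$\operatorname{tr}\bar K_0\lesssim h^{-d},\qquad\operatorname{tr}\bar K_1\lesssim T:=\begin{cases}\log n,&d\le2,\\h^{2-d},&d\ge3.\end{cases}$$

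Hence $\|\bar K_0\|_F^2\lesssim h^{-d}$. Next, expand $\chi\varphi$ in a Fourier series on a cube whose interior contains the support of $\chi$. The vanishing of all coefficients of frequency at most $R$ amounts to $\lesssim R^d$ linear conditions, and it implies $\mathcal Q(\varphi)\lesssim\|\chi\varphi\|_m^2\lesssim R^{-2}\|\varphi\|_{m+1}^2$. Thus $\lambda_j(\bar K_1)\lesssim j^{-2/d}$. Splitting the sum of squares at $j=h^{-d}$ gives $\|\bar K_1\|_F^2\lesssim F_n+h^2T\lesssim F_n$.

*Lower bounds.* Take an integer $J\ge(m+1)/2$ and $\psi=\Delta^J\psi_0$ with $0\ne\psi_0\in C_c^\infty$. For small $w$, let $V_w$ be spanned by $\gtrsim w^{-d}$ translates of $\psi(\cdot/w)$ with disjoint supports in $\Omega$. For $\varphi\in V_w$ and $|\sigma|\le2J$, we have $\|\varphi\|_\sigma\lesssim w^{-\sigma}\|\varphi\|_0$. This follows from scaling and disjointness at $\sigma=\pm2J$, and from Hölder's inequality in between. For any $v\in W^m$,

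$$\|\varphi\|_0^2\le\|\varphi\|_0\|\varphi-v\|_{L^2(\Omega)}+\|\varphi\|_{-m}\|v\|_m .$$

For $w\ge h$, Lemma 5 then gives

$$\|\varphi\|_0\lesssim w^m\big(\sqrt n\|\varphi-v\|_X+\|v\|_m\big)+(h/w)^m\|\varphi\|_0 .$$

If $w/h$ exceeds a large constant, the last term is absorbed. Then $\mathcal Q(\varphi)\gtrsim w^{-2m}\|\varphi\|_0^2\gtrsim w^{2q}\|\varphi\|_{m+q}^2$ on $V_w$ for $q=0,1$. Consequently

$$\lambda_j(\bar K_0)\gtrsim1,\qquad\lambda_j(\bar K_1)\gtrsim j^{-2/d}\qquad\text{for }j\le ch^{-d},\tag{4}$$

so $\|\bar K_0\|_F\asymp N_a$ and $\|\bar K_1\|_F\asymp N_b$. Since $\tau H^{-1}=I-\bar K_0$, also $\|H^{-1}\|_F\asymp N_\tau$.

*Angles.* We have $0\le\operatorname{tr}(H^{-1}\bar K_q)\lesssim\operatorname{tr}\bar K_q$. Together with $T\lesssim N_aN_b$ and $N_a=o(N_\tau)$, this proves the last claim.

The projection of $\bar K_1$ onto $\bar K_0$ is $\beta\bar K_0$ with $0\le\beta\lesssim h^dT$, and $\lambda_j(\bar K_1-\beta\bar K_0)\ge\lambda_j(\bar K_1)-\beta$. If $d\ge3$, then $\beta\lesssim h^2$, so by (4) this is $\gtrsim j^{-2/d}$ for $j\le c'h^{-d}$. If $d\le2$, then $\beta\to0$ and we use $j=1$. In both cases $\|\bar K_1-\beta\bar K_0\|_F^2\gtrsim F_n$. ∎

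### A.2 The Boundary Effect

Equip $W^{-m}$ with the equivalent norm $\|\mu\|_*^2=(2\pi)^{-d}\int|\hat\mu|^2\hat k$, and let $\mathcal M$ be the closed span of the point masses at points of $\bar\Omega$. Its elements annihilate every function in $W^m$ which vanishes on $\bar\Omega$. For $\varphi\in W^{m+1}$, let $\mu=\mu_\varphi$ minimise

$$\mathcal J(\mu)=\tfrac12\|\mu\|_*^2-\langle\mu,\varphi\rangle\qquad\text{over }\mathcal M .$$

Then $\mu$ is linear in $\varphi$, and $k*\mu=\varphi$ on $\bar\Omega$. Moreover, $\|\mu\|_*^2=\langle\mu,\varphi\rangle$ and $\|\mu\|_*\lesssim\|\varphi\|_m$.

The next lemma shows that $\mu$ gains exactly half a derivative. Its upper bound adapts the method of Savaré (1998) and Borthagaray and Nochetto (2023). Its lower bound uses a one-sided derivative under dilations, as in Ros-Oton and Serra (2014).

**Lemma 7.** *For $R\ge1$ and any fixed $\sigma>1/2$,*

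$$\|P_R^\perp\mu\|_{-m}\lesssim R^{-1/2}\|\varphi\|_{m+1},\qquad\|P_R\mu\|_{\sigma-m}\lesssim R^{\sigma-1/2}\|\varphi\|_{m+1}.\tag{5}$$

*For each $\theta$ there is $x_\circ\in\Omega$ such that, for $\varphi=k_1(\cdot-x_\circ)$ and all large $R$,*

$$\|P_R^\perp\mu\|_{-m}\gtrsim R^{-1/2}.\tag{6}$$

*Proof.* Translate $\Omega$ so that it contains a ball $B_0$ centred at the origin. For $p\in B_0$ and $0\le\epsilon\le1/2$, the map $\Phi(x)=(1-\epsilon)x+\epsilon p$ sends $\bar\Omega$ into itself. The push-forward $\mu_{\epsilon,p}$ of $\mu$ therefore lies in $\mathcal M$, and its Fourier transform is $e^{-i\epsilon p\cdot\omega}\hat\mu((1-\epsilon)\omega)$. Since $\mu$ minimises a quadratic functional on a linear space,

$$\tfrac12\|\mu_{\epsilon,p}-\mu\|_*^2=\mathcal J(\mu_{\epsilon,p})-\mathcal J(\mu).\tag{7}$$

A change of variables gives

$$\mathcal J(\mu_{\epsilon,p})=\frac1{2(2\pi)^d}\int|\hat\mu(\omega)|^2\frac{a(1-\epsilon)^{2\nu}}{((1-\epsilon)^2b+|\omega|^2)^m}\,d\omega-\langle\mu,\chi\,(\varphi\circ\Phi)\rangle .$$

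The $\epsilon$-derivative of the fraction in the integrand is $O(\hat k)$, and at $\epsilon=0$ it is at least $-2\nu\hat k$. The map $\epsilon\mapsto\chi\,(\varphi\circ\Phi)$ is continuously differentiable into $W^m$. Its derivative $\chi\,(p-x)\cdot(\nabla\varphi)\circ\Phi$ has norm $\lesssim\|\varphi\|_{m+1}$. Hence (7) gives

$$\|\mu_{\epsilon,p}-\mu\|_*^2\lesssim\epsilon\|\varphi\|_{m+1}^2,\tag{8}$$

and the following limit exists and satisfies

$$\Gamma(\varphi):=\lim_{\epsilon\downarrow0}\frac{\|\mu_{\epsilon,0}-\mu\|_*^2}{2\epsilon}\ge\langle\mu,\chi\,x\cdot\nabla\varphi\rangle-\nu\|\mu\|_*^2.\tag{9}$$

*Proof of (5).* By (8) and the triangle inequality for $\mu_{\epsilon,p}-\mu_{\epsilon,0}$,

$$\int|e^{-i\epsilon p\cdot\omega}-1|^2\,|\hat\mu((1-\epsilon)\omega)|^2\,\hat k(\omega)\,d\omega\lesssim\epsilon\|\varphi\|_{m+1}^2 .$$

The average of the first factor over $p\in B_0$ is $\gtrsim1$ when $|\omega|\ge1/\epsilon$. Taking $\epsilon=1/(R+1)$ proves the first bound. Summing it over dyadic shells proves the second.

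*Choice of $x_\circ$.* By (8) and its definition, $\sqrt\Gamma$ is a continuous seminorm on $W^{m+1}$. Let $\varphi$ be $\chi$ times a nonzero homogeneous polynomial of degree $l>\nu$. Then $x\cdot\nabla\varphi=l\varphi$ near $\bar\Omega$, so (9) gives $\Gamma(\varphi)\ge(l-\nu)\|\mu\|_*^2>0$.

In the Hilbert space of $k_1$, the orthogonal complement of $\{k_1(\cdot-x):x\in\Omega\}$ consists of functions which vanish on $\bar\Omega$. These have $\mu=0$ and hence $\Gamma=0$. As $\Gamma$ is not identically zero, $\Gamma(k_1(\cdot-x_\circ))>0$ for some $x_\circ\in\Omega$.

*Proof of (6).* Fix this $\varphi$, and split the Fourier integral for $\|\mu_{\epsilon,0}-\mu\|_*^2$ at $|\omega|=2R$. On the inner part, write the difference as an integral of $\nabla\hat\mu$ along a ray and apply Cauchy–Schwarz. For small $\epsilon$, we obtain

$$\Gamma(\varphi)\,\epsilon\le\|\mu_{\epsilon,0}-\mu\|_*^2\lesssim\epsilon^2\int_{|\omega|\le2R}\langle\omega\rangle^{2-2m}|\nabla\hat\mu|^2\,d\omega+\|P_R^\perp\mu\|_{-m}^2 .$$

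Up to a factor $-i$, each component of $\nabla\hat\mu$ is the Fourier transform of $\psi\mu$, where $\psi$ is $\chi$ times a coordinate function. Multiplication by $\psi$ is bounded on every Sobolev space. By (5), the integral is therefore

$$\lesssim\|P_R\mu\|_{1-m}^2+R^2\|P_R^\perp\mu\|_{-m}^2\lesssim R .$$

Choosing $\epsilon=c/R$ with $c$ small proves (6). ∎

We now transfer this result to the kernel matrices.

**Lemma 8.** *For $\varphi\in W^{m+1}$ and $\tau\le t\le n$,*

$$|(K_0+tI)^{-1}\varphi(X)|^2\lesssim t^{-1+1/(2m)}\,h\,\|\varphi\|_{m+1}^2.\tag{10}$$

*For each fixed $q\ge1$, we have $\|H^{-1}K_q^{1/2}\|_{\mathrm{op}}^2\lesssim h$. For each $\theta$,*

$$\|H^{-1}K_1\|_F^2\asymp\|H^{-2}K_1\|_F^2\asymp nh.\tag{11}$$

*Proof.* Let $\alpha=(K_0+tI)^{-1}\varphi(X)$, $\mu_n=\sum_i\alpha_i\delta_{x_i}$ and $e=k*(\mu-\mu_n)$. Then $e(X)=\varphi(X)-K_0\alpha=t\alpha$, so

$$\mathcal E^2:=\|\mu-\mu_n\|_*^2+t|\alpha|^2=\langle\mu,e\rangle=\langle\mu,Ee\rangle .$$

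Put $w=t^{1/(2m)}h$, so that $h\lesssim w\le1$. We have $\|e\|_X\le w^m\mathcal E$ and $\|e\|_m\lesssim\mathcal E$. Lemma 5 gives

$$\|Ee\|_0\lesssim w^m\mathcal E,\qquad\|Ee\|_m\lesssim\mathcal E.\tag{12}$$

By (5) with $R=1/w$ and $\sigma=m$,

$$\mathcal E^2\le\|P_R\mu\|_0\|Ee\|_0+\|P_R^\perp\mu\|_{-m}\|Ee\|_m\lesssim\sqrt w\,\|\varphi\|_{m+1}\,\mathcal E .$$

Thus $\mathcal E^2\lesssim w\|\varphi\|_{m+1}^2$, which proves (10). The operator norm bound follows from $K_1=S_1S_1^*$ and (2). The upper bounds in (11) follow by applying (10) to the $n$ functions $k_1(\cdot-x_j)$.

For the lower bound, take $t=\tau$, $\varphi=k_1(\cdot-x_\circ)$ and $R=1/(Bh)$, where $B$ is a large constant. By (6) and $\|\mu-\mu_n\|_*\le\mathcal E\lesssim\sqrt h$,

$$\|P_R^\perp\mu_n\|_{-m}\ge c\sqrt{Bh}-C\sqrt h\ge\sqrt h .$$

By duality, there is $v=P_R^\perp v$ with $\|v\|_m=1$ and $\langle\mu_n,v\rangle\ge\sqrt h$. Since $\|v\|_0\le(Bh)^m$, Lemma 5 gives $|v(X)|\lesssim\sqrt n\,h^m=1$. Hence $\sqrt h\le\alpha^{\mathsf T}v(X)\lesssim|\alpha|$.

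The map $x\mapsto k_1(\cdot-x)$ is continuous into $W^{m+1}$. By (10), the bound $|\alpha|\gtrsim\sqrt h$ therefore persists for all $x$ in a fixed ball around $x_\circ$. This ball contains $\gtrsim n$ inputs, so $\|H^{-1}K_1\|_F^2\gtrsim nh$.

Finally, every $\lambda\ge0$ satisfies $(\lambda+\tau)^{-2}\le(t+\tau)^2(\lambda+\tau)^{-4}+4(\lambda+t)^{-2}$, as seen by separating $\lambda\le t$ from $\lambda>t$. Applying this to the spectrum of $K_0$ and using (10) gives

$$nh\lesssim(t+\tau)^2\|H^{-2}K_1\|_F^2+t^{-1+1/(2m)}nh .$$

A large constant $t$ absorbs the last term. ∎

**Proof of Theorem 1.** For $z\sim\mathcal N(0,I)$ and any square matrix $A$,

$$\operatorname{Var}(z^{\mathsf T}Az)=\|A\|_F^2+\operatorname{tr}A^2\le2\|A\|_F^2.\tag{13}$$

If $A$ is a positive-definite matrix times a symmetric matrix, its eigenvalues are real and $\operatorname{tr}A^2\ge0$. Since $\partial_bH=-mK_1$, the first claim follows from (11).

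The data term in (1) is a gradient, so differentiation gives

$$\partial_b\tilde g_\tau-\partial_\tau\tilde g_b=\frac m{2s}\sum_jz_j^{\mathsf T}\big(H^{-2}K_1-H^{-1}K_1H^{-1}\big)z_j .$$

The first quadratic form has variance $\asymp nh$ by (11). The second has variance $\lesssim\|\bar K_1\|_F^2=o(nh)$ by Lemma 6. This proves the second claim, and a nonconstant polynomial in Gaussian variables is almost surely nonzero.

In setting L, the derivative of $H$ is $\dot H=(\nu/b)K_0-mK_1$. For $A=H^{-1}\dot H$, Lemma 6 gives $\operatorname{tr}A^2=\|H^{-1/2}\dot HH^{-1/2}\|_F^2\asymp h^{-d}$. Also $\|A\|_F=m\|H^{-1}K_1\|_F+O(h^{-d/2})$. Now apply (11) and (13). ∎

### A.3 Zeros of the Warm-Started Gradient

Write $\tilde g_i=\bar g_i+\eta_i+\xi_i$. Here $\bar g_i=\mathbb E\tilde g_i$ is the mean, $\eta_i=\partial_i\mathcal L-\bar g_i$ is the fluctuation due to the data, and $\xi_i=\tilde g_i-\partial_i\mathcal L$ is the fluctuation due to the probes.

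Put $\check H(\theta)=H_{\theta_\star}^{-1/2}H_\theta H_{\theta_\star}^{-1/2}$. By (2) and Lemma 6, every fixed multi-index $\gamma$ satisfies

$$\|\partial^\gamma\check H\|_{\mathrm{op}}+\|\partial^\gamma\check H^{-1}\|_{\mathrm{op}}\lesssim1,\qquad\|\partial^\gamma\partial_i\check H\|_F\lesssim N_i\qquad\text{on }\Theta.\tag{14}$$

**Lemma 9.** *We have $\mathbb E\|\eta_i\|_{C^1(\Theta)}^2\lesssim N_i^2$ for all $i$, and*

$$\mathbb E\|\xi_i\|_{C^1(\Theta)}^2\lesssim N_i^2/s\quad(i=a,\tau),\qquad\mathbb E\|\xi_b\|_{C^1(\Theta)}^2\lesssim nh/s .$$

*Proof.* On a three-dimensional ball, the $C^1$ norm is bounded by the $L^2$ norms of the derivatives of order at most three. By (13), it suffices to bound the Frobenius norms of these derivatives of the matrices in the quadratic forms.

For $\eta_i$, whitening $y$ gives the matrix $\check H^{-1}(\partial_i\check H)\check H^{-1}$, and (14) applies. For $\xi_\tau$, the matrix is $H^{-1}$, whose derivatives have bounded operator norm by (14).

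For $\xi_a$, the matrix is $1/a$ times $H^{-1}K_0=I-\tau H^{-1}$. The pure $\tau$-derivatives of $H^{-1}K_0$ are multiples of $H^{-j}\bar K_0$, of norm $\lesssim N_a$. Any derivative of $H^{-1}$ involving $a$ or $b$ also has norm $\lesssim N_a$, by (14).

For $\xi_b$, each derivative of $H^{-1}K_1$ is a linear combination, with bounded coefficients, of products of the factors $H^{-1}$ and $H^{-1}K_q$. Each product ends in some $H^{-1}K_{q'}$ with $q'\ge1$. Locate its first factor with $q\ge1$, and write it as $(H^{-1}K_q^{1/2})K_q^{1/2}$.

- The preceding factors are $H^{-1}$ or $H^{-1}K_0$, and have bounded operator norm.
- The matrix $H^{-1}K_q^{1/2}$ has operator norm $\lesssim\sqrt h$ by Lemma 8.
- The rest equals $AK_{q'}^{1/2}$, where $A$ is a product of matrices $H^{-1/2}$, $H^{-1/2}K_j^{1/2}$ and their transposes. These have bounded operator norm, so $\|AK_{q'}^{1/2}\|_F\lesssim(\operatorname{tr}K_{q'})^{1/2}\lesssim\sqrt n$.

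Each product therefore has Frobenius norm $\lesssim\sqrt{nh}$. ∎

**Proof of Theorem 2.** Constants may now depend on $\delta$. We begin with setting A. Put $u_j=N_j(\theta_j-\theta_{\star,j})$ and $\Lambda=\sqrt{nh/s}/N_b$, so that $\rho=(1+\Lambda)/N_b$.

*Linearisation.* We have $\bar g_i=\frac12\operatorname{tr}\big(\check H^{-1}(\partial_i\check H)\check H^{-1}(I-\check H)\big)$ and $\check H(\theta_\star)=I$. Thus $\bar g_i/N_i=-\sum_jG_{ij}(\theta)u_j$, where

$$G_{ij}(\theta)=\frac1{2N_iN_j}\int_0^1\operatorname{tr}\Big(\big[\check H^{-1}(\partial_i\check H)\check H^{-1}\big](\theta)\;\partial_j\check H\big(\theta_\star+t(\theta-\theta_\star)\big)\Big)\,dt .$$

By (14), $G$ is bounded and Lipschitz, uniformly in $n$. By Lemma 6, the symmetric matrix $G_\star=G(\theta_\star)$ has eigenvalues $\asymp1$.

Let $Y=(\tilde g_i(\theta_\star)/N_i)_i$. By Lemma 9 and Markov's inequality, with probability at least $1-\delta/2$ we have, throughout $\Theta$,

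$$\big(\tilde g_i(\theta)/N_i\big)_i=Y-G_\star u+\mathcal R(\theta),\tag{15}$$

$$|Y|\le C(1+\Lambda),\qquad|\mathcal R(\theta)|\le C|\theta-\theta_\star|\,(|u|+1+\Lambda).$$

*Upper bound.* Consider the ball $|u|\le2C\|G_\star^{-1}\|_{\mathrm{op}}(1+\Lambda)$. Since $N_b\lesssim N_a\lesssim N_\tau$, its points satisfy $|\theta-\theta_\star|\lesssim\rho$. If $\rho$ is below a small constant, they lie in $\Theta$ and satisfy $|\mathcal R|\le C(1+\Lambda)$. The continuous map $u\mapsto G_\star^{-1}(Y+\mathcal R)$ then sends the ball into itself. Brouwer's theorem gives a fixed point, which is a zero of $\tilde g$, so $D_n\lesssim\rho$. For larger $\rho$, the claimed upper bound is trivial.

*Lower bound.* The variable $Z=(G_\star^{-1}Y)_b$ is a quadratic polynomial in Gaussian variables, and it is the sum of independent data and probe parts. The vector $(\eta_i(\theta_\star)/N_i)_i$ has covariance $G_\star$, so the data part has variance $(G_\star^{-1})_{bb}\asymp1$. By Theorem 1 and Lemma 9, the probe part has standard deviation at least $c\Lambda-C$. Hence $\operatorname{Var}Z\gtrsim(1+\Lambda)^2$, and anti-concentration gives

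$$|Z|\gtrsim1+\Lambda\qquad\text{with probability at least }1-\delta/2.\tag{16}$$

Suppose that both events hold, and let $\theta$ be a zero with $|\theta-\theta_\star|\le r_1$, where $r_1$ is a small constant. Equation (15) gives $u=G_\star^{-1}(Y+\mathcal R)$. Absorbing the term in $|u|$ yields $|u|\lesssim1+\Lambda$, and then $|u_b-Z|\lesssim r_1(1+\Lambda)$. For small $r_1$, (16) forces $|u_b|\gtrsim1+\Lambda$, that is, $|b-b_\star|\gtrsim\rho$. Thus $D_n\ge\min(r_1,c\rho)$.

*Setting L.* The same argument applies with the single coordinate $u=N_a(b-b_\star)$ and $\Lambda=\sqrt{nh/s}/N_a$. The bounds of (14) and Lemma 9 restrict to the curve by the chain rule. The scalar $G_\star$ is $\asymp1$, because $\|H^{-1/2}\dot HH^{-1/2}\|_F\asymp N_a$. Theorem 1 supplies the probe variance.

*Thresholds.* In setting L, $\sqrt{nh}/\mathcal I_n=h^{(d+1-2\nu)/2}$. In setting A, this ratio diverges for $d\le4$, and it is $\asymp h^{(d-7-2\nu)/2}$ for $d\ge5$. For fixed $s$, we therefore have $\rho\to0$ exactly in the stated cases.

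*The coordinates $a$ and $\tau$.* By Lemma 9, $\sum_jG_{ij}(\theta)u_j=O_{\mathbb P}(1)$ for $i=a,\tau$, uniformly over the zeros in $\Theta$. By (2) and Lemma 6, we have $G_{aa},G_{\tau\tau}\gtrsim1$ and $G_{a\tau}=o(1)$ throughout $\Theta$. Since $\Theta$ is bounded, $|u_a|\lesssim N_a$ and $|u_b|\lesssim N_b=o(N_a)$. The $\tau$-equation gives $u_\tau=O_{\mathbb P}(N_a)=o_{\mathbb P}(N_\tau)$, and the $a$-equation then gives $u_a=o_{\mathbb P}(N_a)$. ∎

## Appendix B. Additional Results

**Proof of Corollary 3.** Put $N=h^{-d/2}$ and $\beta=\sqrt{(N^2+nh)/s}$. In setting L, we have $\bar g(b)=-N^2G(b)(b-b_\star)$, where $G$ is Lipschitz and $G(b_\star)\asymp1$. Hence $-\bar g'\asymp N^2$ on a short fixed interval. By Lemma 9, Theorem 1 and anti-concentration, with probability at least $1-\delta$,

$$\|\eta\|_{C^1}\lesssim N,\qquad\|\xi\|_{C^1}\lesssim\beta,\qquad|\xi(b_\star)|\gtrsim\beta .$$

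On this event, $-\mathcal L''\asymp N^2$ and $|\hat b-b_\star|\lesssim1/N$. Thus $\hat b$ is interior and $|\tilde g(\hat b)|=|\xi(\hat b)|\gtrsim\beta$. With $D=|\tilde b-\hat b|$, the loss is $\mathcal L(\hat b)-\mathcal L(\tilde b)\asymp N^2D^2$.

The definition of $\tilde b$ gives $\int_{\hat b}^{\tilde b}(\mathcal L'+\xi)\ge0$. The loss is therefore $\lesssim\beta D$, and $D\lesssim\min(1,\beta/N^2)$.

If $\tilde b$ is an endpoint, then $D\gtrsim1$. Otherwise $\tilde g(\tilde b)=0$, and $\beta\lesssim|\tilde g(\hat b)-\tilde g(\tilde b)|\lesssim(N^2+\beta)D$. Hence $D\asymp\min(1,\beta/N^2)$, and the loss is $\asymp\min(N^2,\beta^2/N^2)$. Finally, $nh/N^2=h^{1-2\nu}$. ∎

**Proof of Proposition 4.** Write $w_j=H_{\theta_0}^{1/2}z_j$, and define $\check H$ with $\theta_0$ in place of $\theta_\star$. The new summand is $z_j^{\mathsf T}\check H^{-1}(\partial_i\check H)z_j$, whose mean is $\operatorname{tr}(H^{-1}\partial_iH)$. The bounds (14) still hold, so the proof of Lemma 9 gives $\mathbb E\|\xi_i\|_{C^1}^2\lesssim N_i^2/s$ for all three coordinates. The proof of the two-sided bound now applies with $\Lambda=0$. ∎

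**Theorem 2 for Rademacher probes.** For independent signs, the variance in (13) decreases by $2\sum_iA_{ii}^2$. Lemma 9 is therefore unchanged, and only (16) needs a new argument.

By (12) with $t=\tau$ and the scaled Sobolev inequality $\|v\|_\infty\lesssim h^{-d/2}(\|v\|_0+h^m\|v\|_m)$, every entry of $H^{-1}K_1$ is $O(h^{\nu+1/2})$. Its diagonal, each row and each column thus have squared norm $o(nh)$. It follows that $\xi_b(\theta_\star)$ is a multilinear quadratic polynomial in the signs with variance $\asymp nh/s$, and that the terms involving any one sign carry a vanishing fraction of this variance.

For such polynomials, replacing the signs by Gaussians changes the distribution function by $o(1)$ uniformly (Mossel et al., 2010, Theorem 2.1). Anti-concentration then gives $|\xi_b(\theta_\star)|\gtrsim\sqrt{nh/s}$ with probability at least $1-\delta/4$.

All other contributions to $Z$ have bounded variance, so (16) holds whenever $\Lambda$ exceeds a large constant. For smaller $\Lambda$, condition on the probes and apply anti-concentration to $Z$ as a polynomial in $y$, whose variance is $\asymp1$. ∎
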